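# Implicit regularization in heavy-ball momentum on ReLU networks: convergence with a constant step size

Claude

*Autonomous unpublished manuscript*

## Abstract

On a smooth loss, gradient descent with heavy-ball momentum (GD+M) carries an implicit gradient regularizer proportional to the step size $h$. ReLU losses are not smooth, and on a nonsmooth loss a constant step can leave the iterates bouncing across a kink forever. This raises the question: *what does the implicit regularizer do on a ReLU network?* We show that it rules out such bouncing on bounded runs. For every network with one ReLU layer, every data set, every smooth loss function and every momentum $\beta$, a run with a small constant step that stays in a ball of radius $R$ satisfies $\sum_k\|g^k\|^2\le 6(1-\beta^2)R^2/h^2$, where $g^k$ are the backpropagation gradients. This is sharp up to an absolute constant. For two-layer networks with the square loss we remove the boundedness assumption. From any initialization, either the gradients are square summable and the training predictions converge, or the sharpness reaches order $1/h$ infinitely often. If the first-layer curvature stays small compared with $1/h$, the level reached is the edge of stability $2(1+\beta)/h$, and this level is optimal. We also prove an approximate version at every depth, and show that momentum does not amplify the regularization produced by convex kinks.

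## 1 Introduction

Ghosh et al. (2023) showed that (GD+M) follows the gradient flow of a modified loss. At a fixed effective learning rate, its implicit gradient regularization (IGR) is $\frac{1+\beta}{1-\beta}$ times that of gradient descent (GD). Their theorem assumes four derivatives and a finite time horizon, while their experiments train ReLU networks for many epochs. The difference matters most late in training. Local minimizers of ReLU losses can lie on kinks (Laurent & von Brecht, 2018). Near a kink the gradient need not be small, so the IGR need not fade.

General nonsmooth theory suggests that the gradients never become small. On the function $|w|$, (GD+M) has a two-cycle with gradient $\pm1$ for every step size. We show that ReLU networks behave differently when all layers are trained.

- With one ReLU layer, bounded runs with a small constant step have square-summable gradients. No assumption is made on the width, the data, or the nondegeneracy of minimizers (Theorem 4.1). For the square loss we identify the limit (Theorem 4.2).
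- For two-layer networks with the square loss, only curvature of order $1/h$ can prevent this, whatever the initialization (Theorem 5.1).
- At any depth, the long-run mean square of the gradients on a bounded run tends to zero with $h$ (Theorem 6.1).
- Near convex kinks, momentum amplifies the IGR only through the decrease of the loss (Proposition 7.1).

The main proof combines two facts. First, the exact discrete form of the IGR forces the ReLU layer and the following layer to have the same total squared motion on a bounded run, up to a constant. Second, bouncing across kinks passes very little motion to the following layer. Both can hold only if the total squared motion is finite.

## 2 Related literature

IGR was introduced for GD by Barrett & Dherin (2021) and extended to momentum by Ghosh et al. (2023). Cattaneo & Shigida (2025) obtained expansions of every order, and Papazov et al. (2024) described the limit point for diagonal linear networks. These works treat smooth losses.

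For nonsmooth tame losses, bounded runs with vanishing steps accumulate at generalized critical points (Davis et al., 2020; Bolte & Pauwels, 2021). With a constant step, the general guarantees give proximity to the critical set (Bianchi et al., 2022; Josz & Lai, 2024b). Chzhen & Schechtman (2026) obtain rates by stratifying the loss. Results at this level of generality apply to $|w|$, so they cannot make the computed gradients small. Constant-step convergence is known for heavily overparameterized ReLU networks from random initialization (Du et al., 2019).

Gradient flow conserves differences of squared layer norms (Du et al., 2018). Finite steps, momentum and noise break such conservation laws (Kunin et al., 2021; Heo et al., 2021; Ziyin et al., 2024), and our Lemma 3.1 is an identity of this known kind.

The closest work is Josz & Lai (2024a). They prove that particular nonsmooth minimizers, in robust PCA and in a small ReLU network, are unstable under a constant step. For robust PCA they use the growth of a norm imbalance. Josz (2026) uses broken conservation laws as implicit regularizers for normalized GD. We borrow this idea and use it to prove convergence. Doing so requires an estimate valid near every configuration of kinks, including concave and degenerate ones. Our geometric lemma is related to the perceptron cycling theorem (Block & Levin, 1970) and to the boundedness of iterated projections (Bárány et al., 1991).

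The edge of stability was documented by Cohen et al. (2021). For ReLU units it has been analyzed in special models, such as a single neuron (Chen & Bruna, 2023).

## 3 Implicit gradient regularization and its relation to the balance between layers

Fix $\beta\in[0,1)$. A *run* of (GD+M) is a sequence satisfying
$$x^{k+1}=x^k-hg^k+\beta(x^k-x^{k-1}),\qquad k\ge0,$$
where $g^k$ is the gradient of the loss $E$ computed at $x^k$. We write $v^k=x^k-x^{k-1}$ for the velocity and $\eta=h/(1-\beta)$ for the effective learning rate. Norms of parameters are Euclidean.

Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be nonzero inputs. For $W=(w_1,\dots,w_m)$ set $\Phi(W)_{ij}=(w_j\cdot\xi_i)_+$. A *network with one ReLU layer* has parameters $x=(W,\theta)$, with $\theta=(a,b)$, and loss
$$E(x)=F(\Phi(W),a,b),\qquad F\in C^2,\qquad F(t\Phi,a/t,b)=F(\Phi,a,b)\quad(t>0).\tag{1}$$
Here $a$ holds the weights of the linear map applied to the ReLU features, and $b$ holds any further parameters. This covers biases (append a 1 to each input), convolutions (take the $\xi_i$ to be patches), further smooth layers, and the cross-entropy loss.

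A pattern $\sigma\in\{0,1\}^{n\times m}$ is *admissible* at $W$ if $\Phi(W)_{ij}=\sigma_{ij}\,w_j\cdot\xi_i$ for all $i,j$. Backpropagation chooses an admissible $\sigma^k$ and returns
$$g^k_{w_j}=\sum_i\frac{\partial F}{\partial\Phi_{ij}}\,\sigma^k_{ij}\,\xi_i,\qquad g^k_\theta=\nabla_\theta F .$$
Define $Q(x,x')=W\cdot W'-a\cdot a'$. Differentiating (1) at $t=1$ gives $Q(x^k,g^k)=0$.

For smooth $E$, the modified flow of Ghosh et al. (2023) is
$$x'=-\frac1{1-\beta}\nabla\Big(E+\frac{(1+\beta)h}{4(1-\beta)^2}\|\nabla E\|^2\Big).$$
Differentiating $Q(x,\nabla E)=0$ gives $Q(x,\nabla^2E\,\nabla E)=-Q(\nabla E,\nabla E)$. Hence only the IGR term changes the imbalance $Q(x,x)$, and its rate per step is
$$h\frac{d}{dt}Q(x,x)=\frac{1+\beta}{1-\beta}\,Q(\eta\nabla E,\eta\nabla E).\tag{2}$$
Formula (2) has an exact counterpart that needs no smoothness.

**Lemma 3.1 (Balance).** Let $Q$ be a symmetric bilinear form with $Q(x^k,g^k)=0$ for all $k$. Then $B_k=Q(x^k,x^k)+\frac{2\beta}{1-\beta}Q(x^k,v^k)$ satisfies
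$$B_{k+1}-B_k=\frac{1+\beta}{1-\beta}\,Q(v^{k+1},v^{k+1}).$$

## 4 Implicit regularization for (GD+M) with one ReLU layer

**Definition 4.1.** A run is *$R$-bounded up to time $K\le\infty$* if $\|v^0\|\le hR$ and $\|x^k\|\le R$ for $0\le k\le K$.

The condition on $v^0$ holds for the usual start from rest.

**Theorem 4.1 (Bounded runs have vanishing gradients).** For every loss of the form (1), every $\beta\in[0,1)$ and every $R>0$, there is $h_0>0$ with the following property. If $h\le h_0$ and a run is $R$-bounded up to time $K$, then
$$\sum_{k<K}\|g^k\|^2\le\frac{6(1-\beta^2)R^2}{h^2}.$$
In particular, $g^k\to0$ if $K=\infty$.

**Remark 4.1.** At a fixed step size this gives $\min_{k<K}\|g^k\|^2=O(1/K)$, the usual rate for smooth nonconvex losses. The bound concerns the computed gradients themselves, with no averaging or convex hull.

**Remark 4.2.** When $K=\infty$, every limit point is a stationary point of a single smooth piece of $E$. This is stronger than Clarke stationarity. A local minimizer at which the gradients of several pieces merely cancel is never a limit point of such a run, although subgradient flow stops there.

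We can say more for the two-layer network with the square loss,
$$E(W,a)=\tfrac12\|f(x)-y\|^2,\qquad f(x)=\Phi(W)a\in\mathbb R^n.\tag{3}$$

**Theorem 4.2 (The limit).** Consider the loss (3).

(a) On any bounded run with $g^k\to0$, the predictions $f(x^k)$ converge. Their limit is the orthogonal projection of $y$ onto
$$S(\sigma,J)=\Big\{\Big(\sum_{j\in J}\sigma_{ij}\,z_j\cdot\xi_i\Big)_{i\le n}:\ z_j\in\mathbb R^d\Big\}$$
for some pattern $\sigma$ and some set $J$ of neurons.

(b) In Theorem 4.1 with $K=\infty$, one can choose $h_0$ so that the following also holds. If some limit point has all output weights nonzero, then $x^k$ converges to it at a linear rate.

Thus the limiting predictions belong to a finite list of ordinary least-squares fits. The list does not depend on $h$, $\beta$ or the initialization.

### 4.1 A 2D ReLU model

Take inputs $\pm1$ and the loss $E(w,a)=a|w|$. Every point $(0,a)$ with $a>0$ is a local minimizer. If $a$ is frozen at 1, then $w=\pm h/(2(1+\beta))$ is a two-cycle. So Theorem 4.1 needs both layers to be trained.

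Now train both. For small $h$, let $\lambda$ be the root near 1 of $(1-\lambda^2)(\lambda^2-\beta^2)=h^2\lambda^2$. Substitution shows that, for any $A>0$,
$$a^k=A\lambda^k,\qquad w^k=\frac{h\lambda A}{(1+\lambda)(\lambda+\beta)}\,(-\lambda)^k$$
is a run. It crosses the kink at every step, and $a^2$ decays at the rate
$$1-\lambda^2=\frac{h^2}{1-\beta^2}+O(h^4)=\frac{1-\beta}{1+\beta}\,\eta^2+O(h^4).\tag{4}$$

This run is $R$-bounded with $R=2A$, and $\sum_k\|g^k\|^2\sim(1-\beta^2)R^2/(4h^2)$ as $h\to0$. So Theorem 4.1 is sharp in $h$, $\beta$ and $R$.

Formula (2) would predict the rate $\frac{1+\beta}{1-\beta}\eta^2$. On this run the true momentum factor is the reciprocal of the predicted one.

## 5 Implicit regularization up to the edge of stability

Theorem 4.1 fixes the ball before the step size. We now drop that restriction for the loss (3).

Let $\lambda^k_{\rm out}$ and $\lambda^k_{\rm in}$ be the largest eigenvalues of the $a$-block and the $W$-block of the Hessian at $x^k$, computed with the pattern $\sigma^k$. In particular $\lambda^k_{\rm out}=\|\Phi(W^k)\|_{\rm op}^2$. Both numbers are at most the *sharpness*, the largest eigenvalue of the whole Hessian.

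**Theorem 5.1 (Vanishing gradients or large curvature).** For all inputs, every width $m$, every $\beta\in[0,1)$ and every $\delta\in(0,1]$, there is $c\in(0,1]$ with the following property. If $h\|y\|\le c$, then every run, from any $x^{-1}$ and $x^0$, satisfies at least one of:

(i) the run is bounded, $\sum_k\|g^k\|^2<\infty$, and the predictions $f(x^k)$ converge;

(ii) $\limsup_k h\lambda^k_{\rm out}\ge2(1+\beta)-\delta$;

(iii) $\limsup_k h\lambda^k_{\rm in}\ge c$.

**Remark 5.1.** If the gradients are not square summable, the upper limit of the sharpness is at least $c/h$. In particular, no nonconstant periodic orbit stays below this level.

**Remark 5.2.** We have $\lambda^k_{\rm in}\le\|a^k\|^2\sum_i\|\xi_i\|^2$. So (iii) requires output weights of order at least $h^{-1/2}$. When they stay smaller, the only alternative to (i) is the edge of stability, up to the margin $\delta$.

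**Proposition 5.2 (The threshold is optimal).** Take $m=1$ and the inputs $e_1,e_2,-e_2\in\mathbb R^2$. For every small $h$ there are labels $y=(1,-1,-1)+O(h)$ and a nonconstant two-cycle on which
$$h\lambda_{\rm out}=2(1+\beta)+O(h^2),\qquad h\lambda_{\rm in}=O(h^2).$$

Hence (ii) cannot be omitted, and the constant $2(1+\beta)$ cannot be increased.

## 6 Implicit regularization in deep ReLU networks

Consider a fully connected ReLU network with $L\ge2$ layers and biases, whose last layer is affine. Let $E$ be a $C^2$ function of its outputs on finitely many inputs. Backpropagation may use the derivative 0 or 1 at a zero preactivation.

**Theorem 6.1 (Any depth).** For every $\beta\in[0,1)$ and $R>0$ there is $C$ such that, for every $\varepsilon>0$ and all sufficiently small $h$, every run that is $R$-bounded up to a finite time $K\ge1$ satisfies
$$\frac1K\sum_{k<K}\|g^k\|^2\le\varepsilon+\frac{C}{h^2K}.$$

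**Remark 6.1.** Take a compact set on which the backpropagation gradients are bounded away from zero. For small $h$, a run started from rest in that set leaves it within $O(h^{-2})$ steps, even if the set surrounds a global minimizer.

## 7 Combined effects of momentum and kinks

Ghosh et al. (2023) identified two competing effects of momentum: it strengthens the IGR, and it averages out fluctuations of the gradient. Kinks create such fluctuations even with full batches. To compare the two effects, set
$$\mathcal T=\frac{1+\beta}{1-\beta}\sum_{k=1}^K\|v^k\|^2,\qquad \mathcal G=\eta^2\sum_{k<K}\|g^k\|^2 .$$
For GD, $\mathcal T=\mathcal G$. In the setting of Theorem 4.1, the proof shows that the gain in imbalance $B_K-B_0$ lies between $\mathcal T/2-O(h)$ and $\mathcal T$. So $\mathcal T/\mathcal G$ measures how much momentum amplifies the regularization.

**Proposition 7.1.** Suppose a run starts from rest and, for some $\kappa\ge0$,
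$$g^k\cdot v^k\ge E(x^k)-E(x^{k-1})-\tfrac\kappa2\|v^k\|^2\qquad(1\le k<K).\tag{5}$$
Then $\mathcal T\ge\frac{1-\beta}{1+\beta}\,\mathcal G$ and
$$\Big(1-\frac{\beta\kappa\eta}{1+\beta}\Big)\mathcal T\le\mathcal G+\frac{2\beta\eta}{1-\beta}\big(E(x^0)-E(x^{K-1})\big).$$

**Remark 7.1.** Condition (5) is weak convexity along the run. It holds for losses with a Lipschitz gradient. By Taylor's formula for $F$ and convexity of the ReLU, it also holds near any point where $\partial F/\partial\Phi_{ij}>0$ for every vanishing preactivation.

**Remark 7.2.** During smooth descent, the decrease of the loss is approximately $\mathcal G/\eta$. The upper bound then gives the factor $\frac{1+\beta}{1-\beta}$ of Ghosh et al. When $\mathcal G/\eta$ is much larger than the decrease of the loss, as during prolonged bouncing, the factor lies between $\frac{1-\beta}{1+\beta}$ and $1+o(1)$. The rate (4) matches the lower end.

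## 8 Conclusion

On networks with one ReLU layer, the implicit regularization of (GD+M) forces the gradients of bounded runs to vanish at a small constant step size. For two-layer networks with the square loss, only curvature of order $1/h$ can prevent this.

We have not proved convergence of the parameters when every limit point has a zero output weight. We also do not know whether alternative (iii) is needed, or whether $\varepsilon=0$ is possible in Theorem 6.1. Our results concern full batches without weight decay. The constants $h_0$ and $c$ depend on the geometry of the inputs and may be very small.

# Appendix

Section A proves the balance identity and the main estimate, Proposition A.4. Sections B and C prove Theorems 4.1 and 4.2. Section D proves the results of Section 5. Sections E and F prove Theorem 6.1 and Proposition 7.1.

Throughout, put $u^k=x^k+\frac\beta{1-\beta}v^k$. The recursion $v^{k+1}=\beta v^k-hg^k$ gives
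$$u^{k+1}=u^k-\eta g^k,\qquad \|v^{k+1}\|^2\le\beta\|v^k\|^2+(1-\beta)\eta^2\|g^k\|^2,\tag{6}$$
$$h^2\sum_{k<K}\|g^k\|^2\le(1+\beta)^2\sum_{k=0}^K\|v^k\|^2.\tag{7}$$
These also hold for any block of coordinates. Constants $C$ may change from line to line.

## A The balance identity and the main estimate

**Proof of Lemma 3.1.** Put $p=Q(x^k,v^k)$ and $q=Q(v^{k+1},v^{k+1})$. Since $Q(x^k,g^k)=0$, we have $Q(x^k,v^{k+1})=\beta p$. Therefore
$$B_{k+1}-B_k=2\beta p+q+\frac{2\beta}{1-\beta}(\beta p+q-p)=\frac{1+\beta}{1-\beta}\,q.\qquad\blacksquare$$

The next lemma constructs a monotone map that moves each point onto all nearby kinks.

**Lemma A.1.** There is $\Lambda$, depending only on the inputs, with the following property. For every $\rho>0$ there are a coercive convex function $U:\mathbb R^d\to\mathbb R$ and a selection $\Psi(w)\in\partial U(w)$ such that, for all $w$:

(a) $\|\Psi(w)-w\|\le\Lambda\rho$;

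(b) if $\Psi(w)\cdot\xi_i\ne0$, then $w\cdot\xi_i$ has the same sign and $|w\cdot\xi_i|>\rho\|\xi_i\|$.

*Proof.* By scaling, assume $\rho=1$ and $\|\xi_i\|=1$. Let $\mathcal F$ be the finite family of all intersections of the hyperplanes $\xi_i^\perp$, including $\mathbb R^d$. Write $P_S$ for the orthogonal projection onto $S\in\mathcal F$. Let $\mu$ be the least nonzero value of $\|P_S\xi_i\|$. Define
$$t_0=0,\qquad t_{l+1}=t_l+\frac{(2+\sqrt{t_l})^2}{\mu^2},\qquad U(w)=\frac12\max_{S\in\mathcal F}\big(\|P_Sw\|^2+t_{\operatorname{codim}S}\big).$$
The function $U$ is convex and at least $\|w\|^2/2$. Choose a maximizing $S$, of codimension $l$, and put $\Psi(w)=P_Sw\in\partial U(w)$.

Comparing $S$ with $\mathbb R^d$ gives $\|w-\Psi(w)\|^2\le t_l$. This proves (a) with $\Lambda=\sqrt{t_d}$.

If $\Psi(w)\cdot\xi_i\neq0$, then $P_S\xi_i\ne0$, and $S'=S\cap\xi_i^\perp$ has codimension $l+1$. Comparing $S$ with $S'$ gives
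$$\frac{(\Psi(w)\cdot\xi_i)^2}{\|P_S\xi_i\|^2}=\|P_Sw\|^2-\|P_{S'}w\|^2\ge t_{l+1}-t_l .$$
So $|\Psi(w)\cdot\xi_i|\ge2+\sqrt{t_l}$, while $|(w-\Psi(w))\cdot\xi_i|\le\sqrt{t_l}$. This proves (b). $\blacksquare$

We use $\Psi$ to bound how far momentum can climb a nonconvex piecewise linear function. The bound involves only the slopes at visited points, and not the Lipschitz constant. This is what allows the gradients to tend to exactly zero.

**Lemma A.2.** Let $\varphi(w)=\sum_ic_i(w\cdot\xi_i)_+$ with arbitrary real $c_i$. Given points $w^{-1},\dots,w^N$, put $v^k=w^k-w^{k-1}$ and $p^k=\sum_ic_i\sigma_i^k\xi_i$, where $\sigma^k$ is admissible at $w^k$. Suppose that
$$v^{k+1}=\beta v^k-p^k+e^k\qquad(0\le k<N).$$
Then, with $V=\max_{0\le k\le N}\|v^k\|$,
$$\varphi(w^N)-\varphi(w^0)\le\frac{2(\Lambda+1)}{1-\beta}\,V\Big(\|p^0\|+\|p^N\|+\sum_{k<N}\|e^k\|\Big).$$

*Proof.* Assume $V>0$ and apply Lemma A.1 with $\rho=V/(1-\beta)$. If $\|u-w^k\|\le\rho$, property (b) shows that $\sigma^k$ is admissible at $\Psi(u)$. Hence
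$$\varphi(\Psi(u))=p^k\cdot\Psi(u),\qquad\|\Psi(u)-w^k\|\le(\Lambda+1)\rho.\tag{8}$$
This applies to $u^k=w^k+\frac{\beta}{1-\beta}v^k$. For $k<N$ it also applies to $u^{k+1}=w^k+\frac1{1-\beta}v^{k+1}$.

We have $p^k=e^k-(1-\beta)(u^{k+1}-u^k)$. The map $\Psi$ is monotone, because it is a selection of $\partial U$. Thus
$$\varphi(\Psi(u^{k+1}))-\varphi(\Psi(u^k))=p^k\cdot\big(\Psi(u^{k+1})-\Psi(u^k)\big)\le2(\Lambda+1)\rho\|e^k\|.$$
Sum over $k<N$. Finally, $\varphi(w^k)=p^k\cdot w^k$ and (8) give $|\varphi(w^k)-\varphi(\Psi(u^k))|\le(\Lambda+1)\rho\|p^k\|$ for $k=0$ and $k=N$. $\blacksquare$

**Lemma A.3.** Let $q$ be a polynomial of degree at most two with Hessian $H\preceq(2(1+\beta)-\delta)I$. Suppose $v^k=\theta^k-\theta^{k-1}$ satisfies $v^{k+1}=\beta v^k-\nabla q(\theta^k)+e^k$. Put $\alpha=\frac\beta{1+\beta}$, $\gamma=\frac{\delta(1-\beta)}{4(1+\beta)}$ and
$$\mathcal L_k=q(\theta^k)-\alpha\nabla q(\theta^k)\cdot v^k+(\alpha\beta+\gamma)\|v^k\|^2 .$$
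Then
$$\mathcal L_{k+1}-\mathcal L_k\le-\gamma\|v^k\|^2+\|e^k\|\big(\|v^k\|+\|v^{k+1}\|\big).$$

*Proof.* Write $v=v^k$ and $v'=v^{k+1}$. Expanding $q$ gives
$$\mathcal L_{k+1}-\mathcal L_k=\nabla q(\theta^k)\cdot\frac{v'+\beta v}{1+\beta}+\Big(\frac12-\alpha\Big)v'\cdot Hv'+(\alpha\beta+\gamma)\big(\|v'\|^2-\|v\|^2\big).$$
The first term equals $\big(\beta^2\|v\|^2-\|v'\|^2+e^k\cdot(v'+\beta v)\big)/(1+\beta)$. The second is at most $(1-\beta-2\gamma)\|v'\|^2$. After adding, the coefficients of $\|v\|^2$ and $\|v'\|^2$ both equal $-\gamma$. $\blacksquare$

Call $M(W,\theta)=\sum_j\varphi_j(w_j)+q(\theta)$ a *separated model* if the $\varphi_j$ are as in Lemma A.2 and $q$ is as in Lemma A.3. Its gradient at $x^k$ is computed with the pattern $\sigma^k$.

**Proposition A.4 (Main estimate).** There are $\varepsilon_0,C>0$, depending only on the inputs, $\beta$ and $\delta$, with the following property. Suppose that for each $0\le s<K$ there is a separated model $M_s$ such that, for $s\le k<K$,
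$$|hE(x^k)-M_s(x^k)|\le\varepsilon_0\|x^k-x^s\|^2,\qquad\|hg^k-\nabla M_s(x^k)\|\le\varepsilon_0\|x^k-x^s\|.\tag{9}$$
Put $\mathcal V=\sum_{k=0}^K\|v^k\|^2$ and $\mathcal A=\sum_{k=0}^K\|v_\theta^k\|^2$. Then
$$\mathcal A\le\tfrac14\mathcal V+C\Big(h\max_{0\le k,l\le K}|E(x^k)-E(x^l)|+\max_{0\le k\le K}\|v^k\|^2\Big).$$

*Proof.* Fix an integer $N\ge2$, to be chosen below. The claim is trivial for $K\le N$. For $0\le s\le K-N-1$, put
$$S_s^2=\sum_{k=s}^{s+N+1}\|v^k\|^2,\qquad d_k=\|v^k\|+\|v^{k+1}\|.$$

For $s\le k\le s+N$, the run satisfies $v^{k+1}=\beta v^k-\nabla M_s(x^k)+e^k$ with $\|e^k\|\le\varepsilon_0NS_s$. Consequently $\|\nabla M_s(x^k)\|\le d_k+\varepsilon_0NS_s$.

Apply Lemma A.2 to each neuron on this block. The maximal speeds $V_j$ of the neurons satisfy $\sum_jV_j^2\le S_s^2$. By Cauchy–Schwarz over $j$,
$$\sum_j\big(\varphi_j(w_j^{s+N})-\varphi_j(w_j^s)\big)\le CS_s\big(d_s+d_{s+N}+\varepsilon_0N^2S_s\big).$$

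Next sum Lemma A.3 over $s\le k<s+N$. The error terms total at most $2\varepsilon_0N^2S_s^2$. At both endpoints, $|\mathcal L_k-q(\theta^k)|\le CS_s(d_k+\varepsilon_0NS_s)$. Adding the two estimates and using (9) gives
$$\gamma\sum_{k=s}^{s+N-1}\|v_\theta^k\|^2\le hE(x^s)-hE(x^{s+N})+CS_s(d_s+d_{s+N})+C\varepsilon_0N^2S_s^2,$$
where $C$ does not depend on $N$ or $\varepsilon_0$.

Now sum over $s$. On the left, all but at most $2N$ indices in $\{0,\dots,K\}$ are counted $N$ times. The loss terms telescope. Also $\sum_sS_s^2\le2N\mathcal V$ and $\sum_{k<K}d_k^2\le4\mathcal V$. Using Cauchy–Schwarz and dividing by $\gamma N$, we obtain
$$\mathcal A\le C\big(N^{-1/2}+\varepsilon_0N^2\big)\mathcal V+\frac h\gamma\max_{k,l}|E(x^k)-E(x^l)|+2N\max_k\|v^k\|^2 .$$
Choose $N$ large, and then $\varepsilon_0$ small. $\blacksquare$

## B Proof of Theorem 4.1

It suffices to treat finite $K$. Constants here depend only on the loss, $\beta$ and $R$.

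The gradients are bounded on the ball, so $\|v^k\|\le Ch$. Write $\Phi_s=\Phi(W^s)$ and define
$$M_s(x)=h\big[E(x^s)+\nabla_\Phi F\cdot(\Phi(W)-\Phi_s)+\nabla_\theta F\cdot(\theta-\theta^s)\big],$$
with the derivatives of $F$ evaluated at $(\Phi_s,\theta^s)$. This is a separated model with affine $q$, so we may take $\delta=1$.

Since $F$ is $C^2$ and $\Phi$ is Lipschitz, (9) holds with $Ch$ in place of $\varepsilon_0$. For small $h$, Proposition A.4 gives $\mathcal A\le\mathcal V/4+Ch$.

We have $Q(v,v)\ge\|v\|^2-2\|v_\theta\|^2$. Lemma 3.1 therefore yields
$$\frac{1+\beta}{1-\beta}\cdot\frac{\mathcal V}2\le B_K-B_0+Ch\le2R^2+Ch\le3R^2$$
for small $h$. By (7),
$$h^2\sum_{k<K}\|g^k\|^2\le(1+\beta)^2\mathcal V\le6(1-\beta^2)R^2.\qquad\blacksquare$$

## C Proof of Theorem 4.2

Write $r=f(x)-y$. Then
$$g_{w_j}=a_j\sum_i\sigma_{ij}r_i\xi_i,\qquad g_{a_j}=w_j\cdot\sum_i\sigma_{ij}r_i\xi_i.\tag{10}$$

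**Part (a).** Let $\bar x$ be a limit point. Pass to a subsequence converging to $\bar x$ along which the pattern $\sigma$ is constant, and put $J=\{j:\bar a_j\ne0\}$. Then $f(\bar x)\in S(\sigma,J)$. By (10) and $g^k\to0$, the residual at $\bar x$ is orthogonal to $S(\sigma,J)$. So $f(\bar x)$ is one of finitely many projections of $y$.

Since $v^k\to0$, the bounded sequence $f(x^k)$ has vanishing increments. Its set of limit points is therefore connected, and so is a single point $\bar f$.

**Part (b).** Let $\bar x$ be the given limit point. Choose a ball $\mathcal N$ around it on which the output weights are bounded away from zero, as are the preactivations that are nonzero at $\bar x$. Put
$$e^k=f(x^k)-\bar f,\qquad\mu_k=\|e^k\|+\|v^k\|,$$
so that $\mu_k\to0$.

Along the iterates in $\mathcal N$, the vectors $\sum_i\sigma^k_{ij}(\bar f_i-y_i)\xi_i$ tend to zero by (10). They take finitely many values, so they eventually vanish. For these iterates $g^k=D_k^{\top}e^k$, where $D_k$ is the Jacobian of $f$ computed with $\sigma^k$.

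*Claim.* There are $N$ and $C_*$ such that, if $s$ is large and $x^s$ lies in the concentric ball of half the radius, then some $k\in(s,s+N]$ satisfies
$$\mu_k\le\mu_s/2,\qquad\|x^l-x^s\|\le C_*\mu_s\quad(s\le l\le k).$$

The claim proves (b). Start from a large $s$ with $x^s$ close to $\bar x$ and apply it repeatedly. The total displacement is at most $2C_*\mu_s$, so the run stays in the half ball and converges linearly. Its limit must be $\bar x$.

*Proof of the claim.* If $\mu_s=0$, the run is constant from then on. Otherwise let $\Gamma$ be a large constant. There are $nm$ preactivations, so for some $t\in\{\mu_s,\Gamma\mu_s,\dots,\Gamma^{nm}\mu_s\}$, none of the numbers $|w_j^s\cdot\xi_i|$ lies in $(t,\Gamma t]$. Let $I$ be the set of pairs with $|w_j^s\cdot\xi_i|\le t$. For large $s$, these preactivations vanish at $\bar x$.

Consider the linear system
$$z_j\cdot\xi_i=0\quad((i,j)\in I),\qquad\sum_j\sigma^s_{ij}\,z_j\cdot\xi_i=\bar f_i\quad(i\le n).$$
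It is solved by $z_j=\bar a_j\bar w_j$, and $z_j=a_j^sw_j^s$ violates it by $O(t)$. Only finitely many coefficient matrices occur, so there is an exact solution $z$ within $O(t)$ of the latter point. Define $p=(z_j/a_j^s,\,a_j^s)_j$. Then $\|p-x^s\|\le C_1t$, with $C_1$ independent of $\Gamma$.

Let $\mathcal B$ be the ball of radius $\sqrt\Gamma\,t$ about $p$. For large $s$ it lies in $\mathcal N$. For large $\Gamma$, the preactivations outside $I$ have the same signs on $\mathcal B$ as at $x^s$. Hence every pattern admissible somewhere in $\mathcal B$ is admissible at $p$, and $f(p)=\bar f$.

For $x^k\in\mathcal B$, bilinearity gives $D_k(x^k-p)=e^k+O(\|x^k-p\|^2)$. Therefore
$$g^k\cdot(x^k-p)\ge\tfrac12\|e^k\|^2-C\Gamma^2t^4.$$
Put $Z_k=\|u^k-p\|^2+\|v^k\|^2$. By (6), Young's inequality and $\|g^k\|\le CR\|e^k\|$,
$$Z_{k+1}\le Z_k-(\eta-C'\eta^2)\|e^k\|^2-\frac{1-\beta}2\|v^k\|^2+C\Gamma^2t^4\le Z_k-\frac\eta4\mu_k^2+C\Gamma^2t^4 .$$
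The constant $C'$ depends only on the inputs, $\beta$ and $R$. So the last inequality holds for $h\le h_0$, with $h_0$ independent of the run.

We have $Z_s\le C_2t^2$ with $C_2$ independent of $\Gamma$, and $\|x^k-p\|\le\sqrt{Z_k}/(1-\beta)$. Take $\Gamma\ge2C_2/(1-\beta)^2$. For fixed $N$ and large $s$, we have $(N+1)C\Gamma^2t^2\le C_2$. By induction, $x^k\in\mathcal B$ for $s\le k\le s+N$, and
$$\sum_{k=s+1}^{s+N}\mu_k^2\le\frac{8C_2t^2}\eta.$$
Since $t\le\Gamma^{nm}\mu_s$, a sufficiently large $N$ gives the claim. $\blacksquare$

## D Proofs of Theorem 5.1 and Proposition 5.2

**Proof of Theorem 5.1.** Replacing $(x,y)$ by $(\sqrt h\,x,hy)$ reduces the problem to $h=1$ and $\|y\|\le c$. Constants here depend only on the inputs, $m$ and $\beta$.

Suppose (ii) and (iii) fail. After discarding finitely many steps,
$$\|\Phi_k\|_{\rm op}^2\le2(1+\beta)-\delta\le4,\qquad\lambda^k_{\rm in}\le c .$$

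*Step 1: the output weights, residuals and velocities are small.* Call neuron $j$ active at time $k$ if some $\sigma^k_{ij}$ equals 1. An inactive neuron has zero output and zero gradient. A neuron that is eventually always inactive therefore converges and has no further effect. Delete all such neurons.

An active neuron satisfies $(a_j^k)^2\min_i\|\xi_i\|^2\le\lambda_{\rm in}^k\le c$. Hence $\|r^k\|\le C\sqrt c$ and $\|g^k\|\le C\sqrt c$. It follows that $\|v^k\|\le C\sqrt c$ for large $k$.

During an inactive stretch, the velocity of $a_j$ decays geometrically, so $a_j$ moves by at most $C\sqrt c$. After another shift of time,
$$\|a^k\|+\|r^k\|+\|v^k\|\le C\sqrt c\qquad\text{for all }k\ge0.\tag{11}$$

*Step 2: the first layer is bounded.* Let $u_j^k$ be the $w_j$-block of $u^k$. Its increment $u_j^{k+1}-u_j^k$ is a combination of those $\xi_i$ with $\sigma^k_{ij}=1$. For these inputs $0\le w_j^k\cdot\xi_i\le2$. So $|u_j^{k+1}\cdot\xi_i|\le\rho\|\xi_i\|$ for a constant $\rho$.

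Apply Lemma A.1 with this $\rho$. By (b), $\Psi(u_j^{k+1})$ is orthogonal to the increment. Convexity gives
$$U(u_j^k)\ge U(u_j^{k+1})+\Psi(u_j^{k+1})\cdot(u_j^k-u_j^{k+1})=U(u_j^{k+1}).$$
Since $U$ is coercive, the run is bounded.

*Step 3: separated models.* Define
$$M_s(W,a)=\tfrac12\|\Phi_sa-y\|^2+r^s\cdot(\Phi(W)-\Phi_s)a^s .$$
Its Hessian in $a$ is $\Phi_s^\top\Phi_s\preceq(2(1+\beta)-\delta)I$. With $\Delta\Phi=\Phi_k-\Phi_s$ and $\Delta a=a^k-a^s$,
$$
\begin{aligned}
E(x^k)-M_s(x^k)&=r^s\cdot\Delta\Phi\,\Delta a+(\Phi_s\Delta a)\cdot\Delta\Phi\,a^k+\tfrac12\|\Delta\Phi\,a^k\|^2,\\
g_a^k-\nabla_aM_s(x^k)&=\Delta\Phi^\top r^k+\Phi_s^\top\Delta\Phi\,a^k,\\
g^k_{w_j}-\nabla_{w_j}M_s(x^k)&=\sum_i\big(\Delta a_j\,r_i^k+a_j^s(r_i^k-r_i^s)\big)\sigma_{ij}^k\xi_i .
\end{aligned}
$$
Also $r^k-r^s=\Phi_s\Delta a+\Delta\Phi\,a^k$ and $\|\Delta\Phi\|\le C\|x^k-x^s\|$. Every term above contains an output weight or a residual as a factor. By (11), condition (9) holds with $C\sqrt c$ in place of $\varepsilon_0$. Choose $c$ so that $C\sqrt c\le\varepsilon_0$.

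*Step 4: conclusion.* Proposition A.4 gives $\mathcal A\le\mathcal V/4+O(1)$, uniformly in $K$. By Step 2, $B_k$ is bounded, so Lemma 3.1 gives $\mathcal V-2\mathcal A=O(1)$. Thus $\mathcal V=O(1)$, and (7) gives $\sum_k\|g^k\|^2<\infty$. Theorem 4.2(a) completes (i). $\blacksquare$

**Proof of Proposition 5.2.** Put $\tau=h/(1+\beta)$. Two points $x^\pm=\bar x\pm\frac\tau2g$ form a two-cycle if the gradient at $x^\pm$ is $\pm g$.

In the coordinates $(w_1,w_2,a)$ of the single neuron, take $\bar x=(\omega,0,A)$ and $g=(p,q,A)$, where the positive numbers $A,\omega,p,q$ are defined by
$$A^2=\frac\tau2,\qquad\omega^2=\frac{2}{\tau(1-\tau^2/4)}-A^2,\qquad p=\frac{A^2}\omega,\qquad q^2=A^2-p^2 .$$
Choose the labels
$$y_1=a^+w_1^+-\frac p{a^+},\qquad y_2=\frac{\tau qa^+}2-\frac q{a^+},\qquad y_3=\frac{\tau qa^-}2-\frac q{a^-}.$$

By construction, the $w_2$-gradient at $x^\pm$ is $\pm q$, and the $w_1$-gradient at $x^+$ is $p$. Moreover
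$$a^+w_1^+-a^-w_1^-=\tau A(\omega+p)=\frac{2p}{A(1-\tau^2/4)}=\frac p{a^+}+\frac p{a^-},$$
so the $w_1$-gradient at $x^-$ is $-p$. By (10), the $a$-gradient at $x^\pm$ equals
$$\pm\frac{w_1^\pm p+w_2^\pm q}{a^\pm}=\pm\frac{A^2(1\pm\tau/2)}{a^\pm}=\pm A.$$

Finally, $y=(1,-1,-1)+O(\tau)$, while $\lambda_{\rm out}=(w_1^\pm)^2+(w_2^\pm)^2=2/\tau+O(\tau)$ and $\lambda_{\rm in}=(a^\pm)^2=O(\tau)$. $\blacksquare$

## E Proof of Theorem 6.1

For a pattern $\sigma$ of all the gates, let $E_\sigma$ be the smooth loss obtained by freezing them. Let $\mathcal C_\sigma$ be the closed set where $\sigma$ is admissible. Then $E=E_\sigma$ on $\mathcal C_\sigma$, and $g^k=\nabla E_{\sigma^k}(x^k)$ with $x^k\in\mathcal C_{\sigma^k}$.

Let $\theta=(W_L,b_L)$ be the last layer. The partial gradient $\nabla_\theta E$ is continuous and agrees with $\nabla_\theta E_\sigma$ on $\mathcal C_\sigma$. As before, $\|v^k\|\le Ch$.

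*Step 1: the last-layer gradient is small on average.* This step uses the standard differential-inclusion argument (Davis et al., 2020; Bolte & Pauwels, 2021). Fix $\varepsilon'>0$. Let $\Omega$ be the oscillation of $E$ on the ball, and take $T>\Omega/\varepsilon'$. We claim that, for small $h$, the average of $\|g^k_\theta\|^2$ over any $\lceil T/\eta\rceil$ consecutive steps before time $K$ is at most $\varepsilon'$.

Otherwise there are violating stretches with $h\to0$. Interpolate $u^k$ linearly with time step $\eta$. Along a subsequence, the interpolations converge uniformly on $[0,T]$ to a Lipschitz curve $x(t)$ in the ball. Along a further subsequence, the indicators of the patterns converge weak-$*$ to functions $\pi_\sigma\ge0$ with sum 1. By (6),
$$x'=-\sum_\sigma\pi_\sigma\nabla E_\sigma(x),$$
and $\pi_\sigma=0$ almost everywhere on $\{t:x(t)\notin\mathcal C_\sigma\}$.

The Lipschitz function $(E-E_\sigma)\circ x$ has derivative zero almost everywhere on its zero set. So $(E\circ x)'=\nabla E_\sigma(x)\cdot x'$ for almost every $t$ with $\pi_\sigma(t)>0$. Averaging over $\sigma$ gives
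$$(E\circ x)'=-\|x'\|^2\le-\|\nabla_\theta E(x)\|^2.$$
Thus $\frac1T\int_0^T\|\nabla_\theta E(x(t))\|^2dt\le\Omega/T<\varepsilon'$. The left side is the limit of the violating averages, a contradiction.

Split the run into such stretches and a remainder. By (6), for small $h$,
$$\mathcal A:=\sum_{k=0}^K\|v_\theta^k\|^2\le\eta^2\varepsilon'K+1 .$$

*Step 2: balance.* Each $E_\sigma$ is invariant under the rescaling
$$W_l\mapsto tW_l,\quad b_l\mapsto t^lb_l\quad(l<L),\qquad W_L\mapsto t^{1-L}W_L.$$
Hence Lemma 3.1 applies to
$$Q(x,x')=\sum_{l<L}\big(W_l\cdot W_l'+l\,b_l\cdot b_l'\big)-(L-1)\,W_L\cdot W_L'.$$
This form satisfies $Q(v,v)\ge\|v\|^2-L\|v_\theta\|^2$, and $B_k$ is bounded on the run. So
$$\sum_{k=0}^K\|v^k\|^2\le C+L\mathcal A\le C+L\eta^2\varepsilon'K.$$
Apply (7) and choose $\varepsilon'=\varepsilon(1-\beta)^2/(4L)$. $\blacksquare$

## F Proof of Proposition 7.1

The lower bound is (7) with $v^0=0$. For the upper bound, sum the identity
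$$\|v^{k+1}\|^2=\beta^2\|v^k\|^2-2\beta h\,g^k\cdot v^k+h^2\|g^k\|^2$$
over $k<K$ and use (5). This gives
$$(1-\beta^2-\beta h\kappa)\sum_{k=1}^K\|v^k\|^2\le h^2\sum_{k<K}\|g^k\|^2+2\beta h\big(E(x^0)-E(x^{K-1})\big).$$
Divide by $(1-\beta)^2$. $\blacksquare$
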